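# Mutual Neighborhood Clustering of Log-Concave Data: The Dimension-Free Threshold Exponent Is 2/3

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A clustering algorithm will partition whatever it is given, including data that contain nothing to find. This paper determines the exponent of the threshold that protects the mutual neighborhood clustering algorithm (MNCA) against this in every dimension. Consider $N$ independent points from a log-concave density, such as the uniform density on a convex body, under Euclidean distance. For each fixed $\varepsilon>0$, the threshold $N^{2/3+\varepsilon}$ puts all but $o(N)$ of the points into one cluster with probability tending to one, uniformly over dimensions and densities. The exponent is best possible: for uniform data on suitable simplices, whose dimension grows with $N$, the threshold $N^{2/3-\varepsilon}$ leaves almost every point in a cluster of its own. The upper bound follows from a theorem about near neighbors in log-concave distributions, which we derive from recent sharp thin-shell estimates.**

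*Index Terms*— **Cluster validity, hubness, log-concave distributions, mutual nearest neighbors, random graphs.**

## I. Introduction

A clustering algorithm will partition whatever it is given, including data that contain nothing to find. The MNCA [2] joins two points when their ranks in each other's neighbor lists sum to at most a threshold $d$. Smith [1] asked how large $d$ must be for uniform data on a convex set in $K$ dimensions to form one cluster. He estimated the answer by neglecting edge effects and comparing with a random graph, and his estimates hardly depended on $K$.

Rigorous work has since shown that on the order of $\log N$ neighbors suffice when the dimension and a sufficiently regular distribution are fixed [3]–[6]. There are related guarantees for cluster trees and manifolds [7], [8]. In these results the constants or the required sample sizes depend on the dimension. Connectivity laws uniform in the dimension are known for distance graphs on the sphere [9], which has no boundary.

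In a high-dimensional convex set, edge effects cannot be neglected. A few central points, called hubs, can fill most neighbor lists without reciprocating [10], [11]. We know of no earlier threshold of order $o(N)$ that works for all convex sets in all dimensions. This paper shows that one exists if a vanishing fraction of outliers is allowed, and that its exponent is exactly $2/3$.

## II. Approach

We take *random data* to mean $N$ independent points from a distribution $\mu$ with a log-concave density on $\mathbb R^K$. This includes the null hypothesis of [1]. Let $N_d$ be the size of the largest cluster found by the MNCA at threshold $d$, using Euclidean distance.

**Theorem 1:** Fix $0<\varepsilon<1/3$ and let $N\to\infty$.

- (a) If $d\ge N^{2/3+\varepsilon}$, then $\inf_{K,\mu}E[N_d/N]\to1$. The infimum is over all dimensions and all log-concave densities.
- (b) There are simplices, of dimension depending on $N$, on which uniform data behave as follows with probability tending to one. At $d=N^{2/3-\varepsilon}$, all but $o(N)$ points are singleton clusters. At $d=(1-\varepsilon)N$, there is still a singleton cluster.

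Fix $0<\alpha<1$. Let $d^*(N)$ be the least threshold for which $P[N_d\ge(1-\alpha)N]\ge1-\alpha$ holds for uniform data on every convex body in every dimension. Theorem 1 gives

$$d^*(N)=N^{2/3+o(1)}.$$

Thus two large clusters found at $d=N^{2/3+\varepsilon}$ are asymptotically significant, whatever the dimension and the sampling window. The last assertion of (b) shows that the allowance for outliers is necessary.

The exponent arises as follows. The $d$ nearest neighbors of a point occupy a ball of mass about $q=d/N$. We show that the mutual neighbors of a typical point retain mass at least $q^3N^{-o(1)}$. They therefore appear in the sample once $Nq^3$ is a positive power of $N$.

## III. The MNCA in Graph Theoretic Terms

Write $\mathrm{rk}(X,Y)$ for the position of $Y$ when the other data points are sorted by distance from $X$. Ties have probability zero. The graph $G_d$ joins $X$ and $Y$ when $\mathrm{rk}(X,Y)+\mathrm{rk}(Y,X)\le d$, and its components are the clusters. The mutual $k$-nearest neighbor graph lies between $G_k$ and $G_{2k}$, so its exponent is also $2/3$.

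Throughout, $\ell=\log N$ and $N$ is large. The letters $C,c$ denote positive absolute constants, and every $o(1)$ is uniform in $K$ and $\mu$. "Mass" means $\mu$-measure.

An edge of $G_d$ depends on the whole sample $X_1,\dots,X_N$. We will find a subgraph whose edges depend only on their endpoints. Let $\mathcal H$ be any measurable graph on a set $U\subset\mathbb R^K$, and let $\mathcal H_n$ be its restriction to $\{X_1,\dots,X_n\}\cap U$. Let $\deg x$ be the mass of the neighbors of $x$, and put

$$\mathcal I=\int_U\min\{1,\ 1/(N\deg x)\}\,d\mu(x).$$

**Lemma 1:** There are a set $U^*\subset U$ and a labeling of its points by components of $\mathcal H_{N-2}$, both determined by $X_1,\dots,X_{N-2}$, with the following properties.

- $E\,\mu(U\setminus U^*)\le10\mathcal I+2N^{-2}$.
- Each point of $U^*$ has a neighbor in the component that labels it.
- Two points of $U^*$ have the same label if their common neighbors have mass at least $3\ell^2/N$.

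*Proof:* We first count merges, in the spirit of [15]. Let $a_n$ be the probability that $X_{n+1}$ is in $U$ and has no neighbor in $\mathcal H_n$. Let $b_n$ be the probability that it is in $U$ and has neighbors in at least two components of $\mathcal H_n$. The number of components is never negative, so

$$\sum_{n<N}b_n\le\sum_{n<N}a_n=\int_U\sum_{n<N}(1-\deg x)^n\,d\mu\le N\mathcal I.$$

We can therefore fix $n\in[N/4,N/2]$ with $a_n+b_n\le10\mathcal I$.

If the neighbors of $x\in U$ meet exactly one component of $\mathcal H_n$, call it $A(x)$. Let $w(x)$ be the mass of those neighbors of $x$ that have no neighbor in $A(x)$. Put $w(x)=0$ when $A(x)$ is undefined.

Fix $x$ and let $k=\lceil\ell\rceil$. Call a set of $k$ indices *special* if, for some component of $\mathcal H_{n+k}$ containing a neighbor of $x$, it indexes exactly the neighbors of $x$ outside that component. If a special set exists, at most $k+1$ components contain neighbors of $x$. Hence there are never more than $k+1$ special sets. Also, $E[w(x)^k]$ is at most the probability that $\{n+1,\dots,n+k\}$ is special. By symmetry,

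$$E[w(x)^k]\le(k+1)\Big/\binom{n+k}{k}\le(k+1)(4k/N)^k.$$

Markov's inequality gives $P[w(x)>\ell^2/N]\le N^{-2}$.

Let $U^*$ consist of the points where $A(x)$ is defined and $w(x)\le\ell^2/N$. Suppose the common neighbors of $x,\tilde x\in U^*$ have mass at least $3\ell^2/N$. Then the points adjacent to both $A(x)$ and $A(\tilde x)$ have mass at least $\ell^2/N$.

Every pair of components with this last property is joined by one of $X_{n+1},\dots,X_{N-2}$, except on an event of probability at most $N^2e^{-\ell^2/3}\le N^{-2}$. On that event, redefine $U^*$ to be empty. Otherwise label $x$ by the component of $\mathcal H_{N-2}$ containing $A(x)$. ∎

## IV. Assumptions

Independence and log-concavity are our only assumptions on the data. The approximations A1–A3 of [1] are not used. We rely on the known results below, where *isotropic* means having mean zero and identity covariance. F4 and F5 rest on the 2026 preprints [13], [14], which sharpen the thin-shell theorem of [12].

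- **F1** [16], [17]. Products and marginals of log-concave functions are log-concave. An isotropic log-concave density on $\mathbb R^k$ is at most $(Ck)^{k/2}$, and also at most $C_ke^{-c_k|x|}$. For fixed $k$, these distributions form a weakly compact set.

- **F2** [18]. If $X$ is log-concave and $Q$ is a polynomial of degree at most $k$, where $k\in\{1,2\}$, then $P[\,|Q(X)|>s\|Q(X)\|_2\,]\le C\exp(-cs^{1/k})$.

- **F3** [19], [20]. Let $\nu$ be a log-concave distribution with $\int|x|^2d\nu\le r^2$, and let $S_1,S_2$ be sets at distance at least $\delta$. Then the complement of $S_1\cup S_2$ has measure at least $c(\delta/r)\min\{\nu(S_1),\nu(S_2)\}$.

- **F4** [14, Theorem 1.2]. If $X$ is isotropic and log-concave and $B$ is symmetric, then $\operatorname{Var}\langle BX,X\rangle\le8\operatorname{Tr}B^2$.

- **F5**. For such $X$, let $\kappa_{ijk}=E[X_iX_jX_k]$, where subscripts denote coordinates. For all $h_i\ge0$,
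$$\sum_{i,j,k}h_ih_jh_k\,\kappa_{ijk}^2\le4\sum_ih_i^3.$$

- **F6** [21], [22]. Let $\gamma$ be the standard normal distribution, and let $m_\rho(a,\cdot)$ be the density, with respect to $\gamma$, of the normal law with mean $\rho a$ and variance $1-\rho^2$. The operator with kernel $m_\rho$ is a contraction from $L^2(\gamma)$ to $L^3(\gamma)$ when $\rho^2\le1/2$. Next, let $\mathrm n_v$ be the centered normal density of variance $v$. For Lebesgue measure on the line, the sharp Young inequality gives
$$\|\mathrm n_{1/3}*f\|_3\le\beta_0\|f\|_2,\qquad\beta_0^3=\tfrac{\sqrt3}{2}(4\pi)^{-1/4}.$$
Here $\beta_0=A_{6/5}A_{3/2}\|\mathrm n_{1/3}\|_{6/5}$, where $A_r^2=r^{1/r}/r'^{\,1/r'}$ and $1/r+1/r'=1$.

F5 is a weighted form of [13, Theorem 1.2] and has the same proof, which we recall. For regular densities, the Hessian of the moment potential is a random symmetric matrix $\Theta$ with $E\Theta=I$. By [13, Lemma 3.7] and [14, Theorem 2.5], respectively,

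$$\kappa_{ijk}=2E[(\Theta_{ij}-\delta_{ij})X_k],\qquad E\operatorname{Tr}(B\Theta B\Theta)\le2\operatorname{Tr}B^2$$

for every symmetric $B$. Bessel's inequality gives $\sum_k\kappa_{ijk}^2\le4\operatorname{Var}\Theta_{ij}$. Taking $B=\operatorname{diag}(h_i^{3/2})$ gives $\sum(h_ih_j)^{3/2}\kappa_{ijk}^2\le4\sum h_i^3$. The arithmetic-geometric mean inequality and the symmetry of $\kappa$ now yield F5. Regularity is removed by the approximation in [13, Section 3].

## V. Derivation

This section proves Theorem 1(a). It uses the kernel $k_\tau$ and the functions $\pi_\tau,\Psi_\tau,\Omega_\tau$ of Theorem 2, whose statement and independent proof occupy Section VI. Put

$$q=N^{-1/3+\varepsilon/2}.$$

### A. Choice of Scale

We may assume that $\mu$ has mean zero and covariance $\operatorname{diag}(\lambda_1,\dots,\lambda_K)$, with $\lambda_1\ge\dots\ge\lambda_K$. Set $\lambda_i=0$ for $i>K$. The function

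$$\vartheta(z)=2\log(1+z/2)-\log(1+z)$$

increases from $0$ to $\infty$ and satisfies $c\,(\min\{z^2,1\}+\log_+z)\le\vartheta(z)\le\log(1+z)$.

Choose $T_1$ with $\sum_i\vartheta(\lambda_i/T_1)=60\ell$. Then $\sum_i\log_+(\lambda_i/T_1)\le C\ell$. Comparison with the harmonic series gives an integer $0\le j\le\min\{K,\sqrt\ell\}$ such that

$$(j+1)\log_+(\lambda_{j+1}/T_1)\le C\ell/\log\ell.$$

Let $T$ be the least number with $T\ge T_1$ and $\prod_{i\le j}(1+\lambda_i/T)^{1/2}\le1/q$. Rescale the data so that $T=1$, and define

$$\Lambda=\prod_{i\le j}(1+\lambda_i)^{1/2},\quad p=q\Lambda,\quad t=\sum_{i>j}\lambda_i,\quad\sigma^2=\sum_{i>j}\lambda_i^2,\quad\Gamma=\ell^4(1+\sigma^2).$$

Then $q\le p\le1$, and

$$\sum_{i>j}\min\{\lambda_i^2,1\}\le C\ell,\qquad\Gamma^{j+1}=N^{o(1)}.\tag{1}$$

The second estimate follows from $\sigma^2\le C\ell\max\{1,\lambda_{j+1}^2\}$ and the choice of $j$. If $p<1$, then $T=T_1$, and hence

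$$\sum_{i>j}\vartheta(\lambda_i)\ge60\ell-2\log\Lambda\ge59\ell.\tag{2}$$

Write $x=(x',x'')$, where $x'$ holds the first $j$ coordinates. Either part may be empty. Let $X$ have law $\mu$, and let $\mu''$ be the law of $X''$. *Theorem 2 is always applied to $\mu''$.* We also use the notation

$$\|x\|^2=\sum_i\lambda_ix_i^2,\qquad \bar R(x)=E|x''-X''|^2=|x''|^2+t.$$

### B. Convex Mutual Neighborhoods

We need a substitute $R(x)$ for the squared radius of the neighbor list of $x$. If $p=1$, put $R=\bar R+2\Gamma$. If $p<1$, put

$$R(x)=\inf_{B:\ \mu''(B)\ge p}\Big\{E\big[\,|x''-X''|^2\ \big|\ X''\in B\big]-2\log\frac{\mu''(B)}p\Big\}.$$

This is a variant of the distance to a measure of Chazal, Cohen-Steiner, and Mérigot [23], from whom we take the semiconcavity in R1. In both cases $R\le\bar R+2\Gamma$, and the following hold.

- **R1** The function $|x''|^2-R(x)$ is convex and is $C\ell$-Lipschitz for $\|\cdot\|$.
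- **R2** For $0<\tau\le1$, we have $\pi_\tau(x'')\ge p\,e^{-\tau R(x)/2}$.
- **R3** $P[\,|x''-X''|^2\le R(x)+2\,]\le ep$.
- **R4** Outside a set of mass at most $N^{-2}$, we have $R(x)\ge2\sum_{i>j}\log(1+\lambda_i)+10\ell$.

If $p=1$, then R1 and R3 are trivial and R2 is Jensen's inequality. R4 holds because F2 and F4 give $P[\,|X''|^2<t-\Gamma\,]\le N^{-2}$.

Suppose $p<1$. The function in R1 is a supremum of affine functions with slopes $2E[X''\mid X''\in B]$. Since $\mu''(B)\ge1/N$, F2 gives $|E[\langle v'',X''\rangle\mid X''\in B]|\le C\ell\|v\|$ for every $v$. This proves R1. Jensen's inequality on each set $B$ gives R2. If the ball in R3 has measure at least $p$, it is an admissible $B$, and this gives R3.

For R4, take $\tau=1/16$. By Theorem 2(a) and Markov's inequality, $\pi_\tau(x'')\le N^2\prod_{i>j}(1+\lambda_i/2)^{-1/8}$ outside a set of mass $N^{-2}$. For these $x$, R2 gives

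$$R(x)\ge4\sum_{i>j}\log(1+\lambda_i/2)-96\ell,$$

and R4 follows from (2).

Let $\mathcal T$ consist of the powers of $1-1/\ell$ lying in $[1/(\ell\Gamma),1]$. It has at most $\ell^2$ elements. Let $U$ be the convex set of points satisfying

$$\sum_{i\le j}x_i^2/\lambda_i\le\ell^2,\qquad|x''|^2\le t+\Gamma,\qquad\|(0,x'')\|\le\ell\sigma,$$

$$\Psi_1(x'')\le\sum_{i>j}\log(1+\lambda_i)+\ell,\qquad\Omega_\tau(x'')\le\ell^{3/4}\quad\text{for all }\tau\in\mathcal T.$$

The first four conditions fail with probability $o(1)$, by the inequalities of Markov and Chebyshev. By Theorem 2, (1), and F2, each remaining condition fails with probability at most $C\exp(-c\ell^{1/8})$. Hence $\mu(U)=1-o(1)$.

For $x\in U$, F4 shows that $|x''-X''|^2$ has standard deviation at most $C\ell\sigma$. By F2,

$$P\big[\,\big||x''-X''|^2-\bar R(x)\big|>\Gamma\,\big]\le N^{-2}.\tag{3}$$

Now define

$$J(x,y)=|x-y|^2-\min\{R(x),R(y)\},\qquad\mathcal M(x)=\{y\in U:J(x,y)\le0\}.$$

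Let $\mathcal H$ join $x,y\in U$ when $J(x,y)\le1$. By R1, $J(x,\cdot)$ is the maximum of two convex functions. Thus $\mathcal M(x)$ is convex, even though it excludes the hubs that do not reciprocate.

### C. Ranks

**Lemma 2:** For $x\in U$, the ball $\{z:|z-x|^2\le R(x)+1\}$ has mass at most $qN^{o(1)}$.

*Proof:* If $j=0$, this follows from R3. Let $j\ge1$, and put $v_0=R(x)+1$ and $v_1=\bar R(x)+3\Gamma$. By (3) we may assume $v_0\ge\bar R(x)-\Gamma$, so that $0\le v_1-v_0\le4\Gamma$.

Let $F(a,v)$ be the density at $a\in\mathbb R^j$ of $(X_i/\sqrt{\lambda_i})_{i\le j}$ on the event $|X''-x''|^2\le v$, without renormalization. By F1, $F$ is log-concave in $(a,v)$ and is bounded by $\bar F=(Cj)^{j/2}$. It is also nondecreasing in $v$. With $\theta=1/(4\Gamma)$,

$$F((1-\theta)a_0+\theta a,\ v_0+1)\ge F(a_0,v_0)^{1-\theta}F(a,v_1)^\theta\ge F(a_0,v_0)F(a,v_1)/\bar F.$$

Integrate over $a$, using R3 on the left and (3) on the right. For every $a_0$ we obtain

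$$F(a_0,v_0)\le2ep\bar F(4\Gamma)^j=pN^{o(1)}.$$

By (3) and F2, apart from a set of mass $2N^{-2}$, the points $z$ of the ball satisfy $|z'-x'|^2\le4\Gamma$ and $|z_i|\le\ell^2\sqrt{\lambda_i}$ for $i\le j$. In the variable $a$, they lie in a box with sides at most $C\sqrt{\Gamma/(1+\lambda_i)}$. Its volume is at most $N^{o(1)}/\Lambda$, and $p/\Lambda=q$. ∎

### D. Degrees

**Lemma 3:** For $1/N\le\Delta\le1$,

$$\mu\{x\in U:\mu(\mathcal M(x))<\Delta\}\le N^{o(1)}\Delta\Lambda/p^3.$$

*Proof:* Discard the exceptional set in R4. Since $\log(1+z)\ge z-z^2/2$, the rest of $U$ satisfies $2t-\Gamma\le R\le2t+3\Gamma$. Partition it into cells on which $x'$ ranges over a set of diameter at most one and $R$ varies by at most one. By (1), $N^{o(1)}\Lambda$ cells suffice. It is enough to prove the bound $N^{o(1)}\Delta/p^3$ within each cell.

Let $x$ be a point of a cell with $\mu(\mathcal M(x))<\Delta$. By F1 and the convexity of $J(x,\cdot)$, the function $v\mapsto\log\mu\{y\in U:J(x,y)\le v\}$ is concave. It is also nondecreasing and upper semicontinuous, so it is the infimum of its affine majorants. Hence there is a finite $s\ge0$ with

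$$\mu\{y\in U:J(x,y)\le v\}\le\min\{1,\Delta e^{sv}\}\quad\text{for all }v.\tag{4}$$

For $0<\beta<s$, integration of (4) against $\beta e^{-\beta v}$ gives

$$Z_x(\beta):=\int_Ue^{-\beta J(x,y)}\,d\mu(y)\le\frac s{s-\beta}\,\Delta^{\beta/s}.\tag{5}$$

In the other direction, let $W$ be a measurable subset of the cell, and put $r=\sup_WR$. Let $\nu$ be the image of $\mu|_W$ under $x\mapsto x''$. On $W\times W$ we have $J(x,y)\le|x''-y''|^2-r+2$, so

$$\int_WZ_x(\beta)\,d\mu(x)\ge e^{\beta(r-2)}\iint k_{2\beta}\,d\nu\,d\nu.\tag{6}$$

There are three cases, according to the slope $s$ of $x$.

*Case 1: $s<3/(\ell\Gamma)$.* By (3), $J(x,y)\le4\Gamma$ for all $y$ in the cell outside a set of mass $N^{-2}$. By (4), the whole cell then has mass at most $3\Delta$.

*Case 2: $s\ge1$.* By (5), $Z_x(1/2)\le2$. Let $W$ consist of all points of the cell satisfying this inequality. Combine (6), Theorem 2(b), the bound on $\Psi_1$ in $U$, and R4. The result is $2\mu(W)\ge e^{4\ell-1}\mu(W)^2$, so $\mu(W)\le\Delta$.

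*Case 3: $3/(\ell\Gamma)\le s<1$.* Some $\tau\in\mathcal T$ satisfies $1-2/\ell\le3\tau/(2s)\le1-1/\ell$. Since $\Delta\ge1/N$, (5) gives $Z_x(3\tau/2)\le e^2\ell\Delta$. For a fixed $\tau$, let $W$ consist of all points of the cell satisfying this inequality. Combine (6), Theorem 2(c), the bound on $\Omega_\tau$ in $U$, and R2:

$$e^2\ell\Delta\,\mu(W)\ge e^{3\tau(r-2)/2}\cdot p^3e^{-3\tau r/2}e^{-\ell^{3/4}}\mu(W)^2.$$

Thus $\mu(W)\le N^{o(1)}\Delta/p^3$. Summing over $\mathcal T$ completes the proof. ∎

### E. Connectivity

**Lemma 4:** Let $x,\tilde x\in U$ satisfy $\|x-\tilde x\|\le\ell^{-2}$ and $R(\tilde x)\le R(x)$. Then all of $\mathcal M(x)$, apart from a set of mass $N^{-2}$, is adjacent in $\mathcal H$ to both points.

*Proof:* Write

$$J(x,y)=|x'|^2+\big(|x''|^2-R(x)\big)-2\langle x,y\rangle+|y|^2+(R(x)-R(y))_+.$$

Replace $x$ by $\tilde x$. The first two terms change by at most $C\ell\|x-\tilde x\|$, by the definition of $U$ and by R1. By F2, the same holds for the third term when $y$ is outside a set of mass $N^{-2}$. The last term does not increase. For the remaining $y\in\mathcal M(x)$, we therefore have $J(\tilde x,y)\le C/\ell\le1$. ∎

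*Proof of Theorem 1(a):* Put

$$\zeta=\Lambda/(Np^3)=N^{-3\varepsilon/2}\Lambda^{-2}.$$

Note that $\zeta\ge1/N$. Since $\deg x\ge\mu(\mathcal M(x))$, Lemma 3 gives

$$\mathcal I\le\frac1N+\int_{1/N}^1\mu\Big\{x\in U:\deg x<\frac1{Na}\Big\}\,da\le N^{o(1)}\zeta.$$

Take $U^*$ from Lemma 1, and let $U^{**}$ be the part of it where $\mu(\mathcal M(x))\ge4\ell^2/N$. Lemmas 1 and 3 give $E\,\mu(U\setminus U^{**})\le N^{o(1)}\zeta$. By Lemmas 1 and 4, points of $U^{**}$ with different labels are more than $\ell^{-2}$ apart in the norm $\|\cdot\|$.

Let $b$ be the mass of $U^{**}$ outside its largest label class. Assign the classes one at a time to the lighter of two groups. Both groups end with mass at least $b/2$. Apply F3 to $\mu$ conditioned on $U$, in coordinates where $\|\cdot\|$ is Euclidean. Since

$$(E\|X\|^2)^{1/2}=\Big(\sum_i\lambda_i^2\Big)^{1/2}\le\Lambda^2+\sigma\le N^{o(1)}\Lambda^2,$$

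we obtain $b\le N^{o(1)}\Lambda^2\mu(U\setminus U^{**})$. Consequently $Eb\le N^{-3\varepsilon/2+o(1)}$, and the largest label class has expected mass $1-o(1)$.

With probability $1-o(1)$, both $X_{N-1}$ and $X_N$ fall in that class, and they are then connected in $\mathcal H_N$. By symmetry, the largest component of $\mathcal H_N$ has expected size $(1-o(1))N$.

Finally, apply Chernoff's bound to the ball of Lemma 2 around each data point in $U$. With probability $1-o(1)$, each such ball contains at most $\frac12N^{2/3+\varepsilon}$ data points. Each endpoint of an edge of $\mathcal H_N$ lies in the ball of the other. Hence $\mathcal H_N\subset G_d$. ∎

## VI. Near Neighbors in a Log-Concave Distribution

For $\tau>0$, let

$$k_\tau(x,y)=e^{-\tau|x-y|^2/2},\qquad\pi_\tau(x)=\int k_\tau(x,y)\,d\mu(y).$$

Thus $\pi_\tau(x)$ is a smoothed mass of the neighbors of $x$. Part (c) below bounds the number of close pairs within a set of typical points in terms of the cube of this mass.

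**Theorem 2:** Let $X$ have a log-concave distribution $\mu$ with mean zero and covariance $\operatorname{diag}(\lambda_i)$. Let $\tau>0$, $z_i=\tau\lambda_i$, and $D=\sum_i\min\{z_i^2,1\}$. Then

$$\text{(a)}\qquad E\,\pi_\tau(X)\le\prod_i(1+8z_i)^{-1/8}.$$

Moreover, there are convex polynomials $\Psi_\tau,\Omega_\tau$ of degree at most two, each with variance at most $CD$ under $\mu$, such that

$$E\Psi_\tau(X)\le\sum_i\log(1+z_i),\qquad E\Omega_\tau(X)\le C(1+\sqrt D),$$

and such that every finite positive measure $\nu$ satisfies

$$\text{(b)}\qquad\iint k_\tau\,d\nu\,d\nu\ge\Big(\int e^{-\Psi_\tau/2}\,d\nu\Big)^2,$$

$$\text{(c)}\qquad\iint k_{3\tau}\,d\nu\,d\nu\ge\Big(\int\pi_\tau^{3/2}\,e^{-\Omega_\tau/2}\,d\nu\Big)^2.$$

### A. An Upper Bound on Close Pairs

We first prove (a), together with the estimate

$$\log E\,\pi_\tau(X)\le-\sum_if_0(z_i)+C(1+\sqrt D),\qquad f_0(z)=\int_0^z\frac{1+6s}{1+11s+48s^2}\,ds.\tag{7}$$

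The method is one infinitesimal step of Eldan's stochastic localization [24], taken at an extremal distribution. A variational argument of this kind appears in [26]. Suppressing one direction of the localization is a device from the controlled processes of [25].

For $0\le\eta\le1$, define

$$u(z)=8-\frac{3(1-\eta)}{1+6z},\quad v(z)=zu(z),\quad f_\eta(z)=\int_0^z\frac{ds}{1+v(s)},\quad h(z)=zf_\eta'(z).$$

Then $f_0$ is as in (7), and $f_1(z)=\frac18\log(1+8z)$. Both $u$ and $v'$ lie in $[5,8]$. We claim that

$$u\ge5+\eta+16h.\tag{8}$$

For $\eta=1$, this follows from $h\le1/8$. For $\eta=0$, it reduces to $2+18v\ge96z$. That holds because $v\ge5z$ for $z\le1/3$ and $v\ge7z$ for $z\ge1/3$. Since $u-16h$ is concave in $\eta$, (8) holds in general.

Integration of $|\partial_\eta f_\eta'(z)|\le3z/(1+5z)^3$ also gives

$$|f_\eta(z)-f_{\eta'}(z)|\le2|\eta-\eta'|\min\{z^2,1\}.\tag{9}$$

Now let $\mu$ vary over all log-concave densities in the given dimension, and let $M$ vary over positive semidefinite matrices. Let $A$ be the covariance of $\mu$, and let $X,Y$ be independent with law $\mu$. Write $Q_M(x)=\langle Mx,x\rangle$, and put

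$$V(\mu,M)=Ee^{-Q_M(X-Y)/2},\qquad F(A,M)=\operatorname{Tr}f_\eta(A^{1/2}MA^{1/2}),\qquad\Phi_\eta=\log V+F.$$

The quantity $\Phi_\eta$ is invariant under affine changes of coordinates. We may thus take $\mu$ isotropic and $M=\operatorname{diag}(z_i)$. By F1, $V\le C_K\prod(1+z_i)^{-1/2}$, whereas $f_\eta(z)\le\frac15\log(1+5z)$. So $\Phi_\eta\to-\infty$ as $M$ grows, uniformly in $\mu$. By compactness, $\Phi_\eta$ attains its maximum.

Let $(\mu,M)$ be a maximizer in this normalization. Put $h_i=h(z_i)$ and $H=\operatorname{diag}(h_i)$, so that $H\preceq M$. Take any matrix $0\preceq P\preceq H$, and let $\xi$ be a centered normal vector with covariance $P$. For small $s>0$, let $\mu_\xi$ be the log-concave distribution

$$d\mu_\xi(x)=w^{-1}\exp\big(\sqrt s\,\langle\xi,x\rangle-sQ_P(x)\big)\,d\mu(x),$$

where $w$ is the normalizing constant. Let $A_\xi$ be its covariance. Gaussian integration gives the identity $V(\mu,M)=E[w^2V(\mu_\xi,M-sP)]$. Maximality therefore implies

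$$1\le E\big[w^2\exp\{F(I,M)-F(A_\xi,M-sP)\}\big].\tag{10}$$

We expand (10) in $s$. Let $\kappa_{ij}$ be the vector $(\kappa_{ijk})_k$ of third moments of $\mu$. Let $v_{ij}\in[5,8]$ be the divided difference of $v$ at $z_i,z_j$. Up to terms of order $s^{3/2}$,

$$w=1+s\big(|\xi|^2/2-\operatorname{Tr}P\big),$$

$$A_\xi=I+\sqrt s\,\big(\langle\kappa_{ij},\xi\rangle\big)_{ij}+s\Big\{\operatorname{Cov}\big(XX^T,\tfrac12\langle\xi,X\rangle^2-Q_P(X)\big)-\xi\xi^T\Big\}.$$

For symmetric $B$ of order $\sqrt s$, the second-derivative formula for trace functions gives, to the same accuracy,

$$F(I+B,M-sP)=F(I,M)+\operatorname{Tr}HB-s\operatorname{Tr}f_\eta'(M)P-\tfrac12\sum_{i,j}v_{ij}h_ih_jB_{ij}^2.$$

On the event $|\xi|\le s^{-1/10}$, the remainders have expectation $o(s)$. The complementary event also contributes $o(s)$ to (10). To see this, note that $F\ge0$ and that $Ew^2=V(\mu,sP)=1-s\operatorname{Tr}P+o(s)$, which agrees with the truncated expectation of $w^2$ to this order.

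The term of order $\sqrt s$ in (10) vanishes by symmetry. With $b=E[Q_H(X)X]$, the term of order $s$ gives

$$0\le-\operatorname{Tr}(I-f_\eta'(M))P+\operatorname{Tr}HP+\tfrac12\operatorname{Cov}(Q_H,Q_P)+\tfrac12\sum_{i,j}v_{ij}h_ih_j\langle P\kappa_{ij},\kappa_{ij}\rangle+\tfrac12\langle Pb,b\rangle.$$

Since $1-f_\eta'=uh\le1$, the first term is at most $-\sum u(z_i)h_i^2+\operatorname{Tr}(H-P)$. The next three are at most $\sum h_i^2$, $4\sum h_i^2$ (by F4), and $16\sum h_i^3$ (by F5). Using (8), we obtain

$$\eta\sum_ih_i^2\le\operatorname{Tr}(H-P)+\tfrac12\langle Pb,b\rangle.\tag{11}$$

For $\eta=1$, take $P=H$. Bessel's inequality and F4 give $\langle Hb,b\rangle\le|b|^2/8\le\sum h_i^2$. Then (11) forces $M=0$. Hence $\Phi_1\le0$ everywhere, which is (a).

For $0<\eta\le1$, take $P=H-Hbb^TH/\langle Hb,b\rangle$, or $P=H$ if the denominator vanishes. Then $\langle Pb,b\rangle=0$ and $\operatorname{Tr}(H-P)\le1$, so $\sum h_i^2\le1/\eta$. Since $h(z)\ge\min\{z,1\}/9$, the maximizer has $D\le81/\eta$. By (9) and $\Phi_1\le0$, we get $\max\Phi_\eta\le162/\eta$.

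A second use of (9) gives $\Phi_0\le162/\eta+2\eta D$ for every pair $(\mu,M)$. Choosing $\eta=1/(1+\sqrt D)$ proves (7).

### B. Lower Bounds on Close Pairs

Return to the distribution of Theorem 2, and write $V=E\pi_\tau(X)$. For $z>0$, define $\rho=\rho(z)\in(0,1)$ by $\rho/(1-\rho^2)=z$. Put

$$2\phi_z(a)=\frac\rho{1+\rho}\,a^2-\frac12\log(1-\rho^2).$$

The formula for $m_\rho$ and the composition rule $m_\rho m_{\rho'}=m_{\rho\rho'}$ give

$$e^{-z(a-b)^2/2}=e^{-\phi_z(a)-\phi_z(b)}\big\langle m_{\sqrt\rho}(a,\cdot),\,m_{\sqrt\rho}(b,\cdot)\big\rangle_{L^2(\gamma)}.\tag{12}$$

When $Ea^2=1$, the mean of $2\phi_z(a)$ is $g(z)=z(1-\rho)-\frac12\log(1-\rho^2)$. Its derivative is $g'(z)=1-\rho\le1/(1+z)$.

Set $\Psi_\tau(x)=\sum_i2\phi_{z_i}(x_i/\sqrt{\lambda_i})$. By (12), the left side of (b) is a squared norm in $L^2$ of the product normal distribution. The Cauchy–Schwarz inequality against the constant function gives (b). The bounds on the mean and variance follow from $g(z)\le\log(1+z)$, $\rho\le\min\{z,1\}$, and F4.

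For (c), we construct in each coordinate a reference measure, a Markov kernel $\Pi$, a positive kernel $S$ that contracts $L^2$ into $L^3$, and functions $\phi,\phi^*$ such that

$$\begin{aligned}k_{3\tau}(x,y)&=e^{-\phi^*(x)-\phi^*(y)}\langle\Pi(x,\cdot),\Pi(y,\cdot)\rangle,\\ k_\tau(x,y)&=e^{-\phi(x)-\phi(y)}\langle\Pi S(x,\cdot),\Pi S(y,\cdot)\rangle.\end{aligned}\tag{13}$$

We also require $2\phi^*-3\phi$ to be convex, with mean at most $\frac32f_0(z)$, where $z=z_i$.

*Coordinates with $z\le1/3$.* Use the variable $a=x_i/\sqrt{\lambda_i}$ and the measure $\gamma$. Let $\rho=\rho(z)$ and $\rho^*=\rho(3z)$. Since $\rho^2\le\rho(1/3)^2<1/10$, we have $2\rho/(1-4\rho^2)\le3z$, and so $\rho^*\ge2\rho$. Take

$$\Pi=m_{\sqrt{\rho^*}},\qquad S=m_{\sqrt{\rho/\rho^*}},\qquad\phi=\phi_z,\qquad\phi^*=\phi_{3z}.$$

Then (12) gives (13), and F6 shows that $S$ is a contraction. The coefficient of $a^2$ in $2\phi^*-3\phi$ lies in $[0,3z]$, because $2\rho\le\rho^*\le3z$ and $\rho<1/2$.

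The mean is $g(3z)-\frac32g(z)$. For every $y>0$,

$$0\le y-\rho(y)=y^2\rho(y)\big(1-\rho(y)^2\big)\le\tfrac2{3\sqrt3}y^2\le\tfrac7{18}y^2.$$

Therefore

$$\tfrac23\tfrac d{dz}\big[g(3z)-\tfrac32g(z)\big]=1-2\rho(3z)+\rho(z)\le1-5z+7z^2\le f_0'(z).$$

The last step holds on $[0,1/3]$ because $f_0'(z)=1-5z+z^2(7+240z)/(1+11z+48z^2)$. Integration gives the required bound on the mean.

*Coordinates with $z>1/3$.* Use the variable $\sqrt\tau\,x_i$ and Lebesgue measure. Let $\Pi$ be convolution with $\mathrm n_{1/6}$, and let $S$ be convolution with $\mathrm n_{1/3}/\beta_0$. By F6, $S$ is a contraction. Equation (13) holds with the constants $2\phi^*=\frac12\log(3/(2\pi))$ and $2\phi=-\frac12\log(2\pi)-2\log\beta_0$. Thus

$$2\phi^*-3\phi=\log3-\tfrac54\log2<0.24<\tfrac3{14}\log\tfrac{10}3\le\tfrac32f_0(z).$$

The last step uses $f_0'(s)\ge1/(1+7s)$ on $[0,1/3]$.

Now take tensor products of the kernels and sums of the functions $\phi,\phi^*$ over all coordinates. Equation (13) persists, and Minkowski's integral inequality shows that $S$ still contracts $L^2$ into $L^3$. Define

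$$\Omega_\tau=2\phi^*-3\phi+\tfrac32\log V.$$

This polynomial is convex. Its mean is at most $C(1+\sqrt D)$ by (7), and its variance is at most $CD$ by F4.

Let $\psi=\int e^{-\phi(y)}\Pi S(y,\cdot)\,d\mu(y)$. By (13), $\|\psi\|_2^2=V$ and $\Pi S\psi=e^\phi\pi_\tau$. Put $\chi=(S\psi)^{3/2}$. The contraction property and Jensen's inequality give, respectively,

$$\|\chi\|_2^2\le V^{3/2},\qquad\Pi\chi\ge(e^\phi\pi_\tau)^{3/2}.$$

By (13) and the Cauchy–Schwarz inequality,

$$V^{3/2}\iint k_{3\tau}\,d\nu\,d\nu\ge\Big(\int e^{-\phi^*}\Pi\chi\,d\nu\Big)^2\ge\Big(\int\pi_\tau^{3/2}e^{-\phi^*+3\phi/2}\,d\nu\Big)^2.$$

This is (c), and Theorem 2 is proved. ∎

## VII. Examples

It remains to show that the exponent cannot be lowered. We use the high-dimensional normal approximation for distances, which goes back to [10].

### A. Example: Independent Features

Let $\xi$ be an isotropic log-concave vector in $\mathbb R^m$, and write $\operatorname{Var}|\xi|^2=vm$. Form each data point from $k$ independent copies of $\xi$. Fix $N$ and let $k\to\infty$. By the central limit theorem, jointly over pairs of data points,

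$$\frac{|X_i-X_j|^2-2km}{\sqrt{km}}\ \Longrightarrow\ a_i+a_j+b_{ij}.\tag{14}$$

Here the $a_i$ and the $b_{ij}=b_{ji}$ are independent centered normal variables, with variances $v$ and $4$, respectively. The limit has no ties, so the law of the array of ranks converges. In the limit, point $j$ ranks the others according to the independent variables $a_i+b_{ij}$, $i\ne j$.

**Lemma 5:** Let $\omega=v/(v+4)$ and $0<\varepsilon<\omega$. In the limiting model (14), with $d=N^{\omega-\varepsilon}$, the expected number of nonisolated points of $G_d$ is $o(N)$.

*Proof:* Choose $\theta$ so that $P[a_1+b_{12}\le-\theta]=N^{\omega-1-\varepsilon/2}$. The normal tail gives

$$\theta^2=\big(8+(v+4)\varepsilon+o(1)\big)\ell.$$

By Chernoff's bound, with probability $1-o(1)$, every $j$ has more than $d$ indices $i$ with $a_i+b_{ij}\le-\theta$. On this event, an edge $ij$ of $G_d$ must satisfy that inequality. So point $i$ is nonisolated with probability at most

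$$o(1)+P[a_i<-\ell^{1/4}]+N\exp\{-(\theta-\ell^{1/4})^2/8\}=o(1).\qquad∎$$

**TABLE I**
Exponents Below Which Almost All Points Are Singletons ($K\to\infty$ First, Then $N\to\infty$)

| Distribution of each feature | $v$ | Exponent $v/(v+4)$ |
|---|---|---|
| Uniform | $4/5$ | $1/6$ |
| Normal | $2$ | $1/3$ |
| Exponential | $8$ | $2/3$ |

The first row of Table I is the hypercube used in the simulations of [1]. Even there, no threshold of order $\log N$ is valid in all dimensions.

Lemma 5 and Theorem 1(a) together force $v\le8$ for every isotropic log-concave vector. This is the sharp thin-shell inequality of [13]. An input of that strength is therefore unavoidable in proving the exponent $2/3$.

### B. Example: A Flattened Simplex

*Proof of Theorem 1(b):* Consider first the model (14) with $v=8$. Lemma 5 gives the assertion at $d=N^{2/3-\varepsilon}$.

Let $i$ maximize $a_i$. With probability tending to one,

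$$a_i\ge(4-o(1))\sqrt\ell,\qquad\min_jb_{ij}\ge-(2\sqrt2+o(1))\sqrt\ell,$$

where the second estimate uses the independence of the $b_{ij}$ from the $a_i$. Hence $a_i+b_{ij}\ge\sqrt\ell$ for every $j\ne i$. By Chernoff's bound, simultaneously for all $j$, only $o(N)$ of the variables $a_{i'}+b_{i'j}$ reach $\sqrt\ell$. Thus $i$ has rank $(1-o(1))N$ in every other list, and it is isolated at $d=(1-\varepsilon)N$.

Finally, take uniform data on the simplex $\{x\in\mathbb R^K:x_i\ge0,\ \sum x_i\le K\}$. As $K\to\infty$, the first $k$ coordinates converge in law to independent exponential variables. Multiply the other coordinates by a small positive factor. The data remain uniform on a simplex.

For a given $N$, choose $k$ large, then $K$ large, and then the factor small. The law of the array of ranks is then within $1/N$ in total variation of its law in (14) with $v=8$. Both assertions carry over. ∎

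## VIII. Conclusions

For independent log-concave data under Euclidean distance, the smallest MNCA threshold that gathers almost all points into one cluster in every dimension is $N^{2/3+o(1)}$. The exponent is the same when the data are restricted to be uniform on a convex body. The upper bound combines a convex substitute for the mutual neighborhood with a cubic inequality for close pairs. Flattened simplices give the matching lower bound.

The result is asymptotic and concerns the worst case. It does not identify the factor $N^{o(1)}$ or supply tables for small samples, and much smaller thresholds suffice for a fixed convex body in a fixed dimension. Without knowledge of the dimension or the sampling window, however, no smaller power of $N$ will keep the MNCA from breaking up random data.
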